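\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf The price of convexity in linear ill-posed problems
with overcomplete dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the solution of a statistical linear inverse problem is sparse in a known
dictionary, the empirical risk with a nonconvex penalty mimics the projection oracle
within a logarithmic factor, under sparse eigenvalue conditions alone. We ask whether
some convex penalty can do the same and show that, in general, none can. For every
dictionary, we find the loss of the best convex penalty under the least favorable
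operator, up to a logarithmic factor. It is governed by linearly independent sets of
atoms of all sizes, is attained by the weighted Lasso, and is exponential in the
dimension $n$ for spikes and sines. For a first-order convolution operator, adding one
box function to the sine basis already costs a factor $n^{1/3}$, and this exponent is
exact. Data-driven tuning of a seminorm penalty does not help. The obstacle is not
computational: an active-set solver of the Lasso, stopped early, satisfies a sharp
oracle inequality for every operator.
\end{abstract}

\noindent
{\em AMS Subject Classification}: Primary: 62G05. Secondary: 62J07, 65J20.

\section{Introduction}\label{sec:intro}

The classical estimators for statistical linear inverse problems expand the solution
in an orthonormal basis and shrink its empirical coefficients. The basis may come from
the operator, as in the singular value decomposition (Cavalier {\em et al.}, 2002), or
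be chosen to suit the solution, as in the wavelet-vaguelette decomposition (Donoho,
1995). Convexity costs little here. Soft thresholding comes from a convex penalty, hard
thresholding from a nonconvex one, and their oracle inequalities are of the same order.

Both rules have been extended to overcomplete dictionaries. Pensky (2016) added a
weighted $\ell_1$-norm to the empirical risk and proved oracle inequalities under a
compatibility condition, which involves the operator through the weights. Abramovich,
De Canditiis \& Pensky (2017) penalized a model by the total variance of its empirical
coefficients. Their model selection and Q-aggregation estimators need only a sparse
eigenvalue condition on the dictionary, whatever the operator, and were more accurate
than the Lasso in simulations. However, they involve exponentially many models and had
to be approximated by simulated annealing.

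This leaves a natural question. Is the compatibility condition a defect of one
particular penalty, or of its analysis, so that a better convex penalty, tailored to
the operator and the dictionary, would match model selection?

The lower bounds that we know for convex methods concern regression. Dalalyan, Hebiri
\& Lederer (2017) and Zhang, Wainwright \& Jordan (2017) constructed highly correlated
designs on which the Lasso and, respectively, coordinate-separable penalties have slow
prediction rates. Celentano \& Montanari (2022) found a gap between convex penalties and
the Bayes risk for Gaussian designs in proportional asymptotics. Closest to our work is
Bellec (2018), who bounded the error of seminorm-penalized least squares from below by a
noise barrier and a large signal bias, and deduced that compatibility is necessary for
the Lasso. These results do not answer the question above, which concerns all convex
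penalties and dictionaries whose small subsets are nearly orthonormal.

In this paper we answer it in the negative and measure the loss. For each operator and
dictionary, we give a lower bound that holds for all convex penalties at once. The bound
is trivial for direct problems and for orthonormal bases, so the effect needs both the
operator and the dictionary. We compute its supremum over operators exactly and show
that the Lasso attains this value up to a logarithmic factor. Thus, in the worst case,
Pensky's estimator is essentially the best convex one, and yet it can be exponentially
worse than model selection. Finally, we show that exhaustive search is not needed to
avoid this loss. It suffices to stop a standard Lasso solver before it converges.

Section~\ref{sec:setup} fixes the notation. Convex penalties are studied in
Section~\ref{sec:convex} and early stopping in Section~\ref{sec:greedy}.
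Section~\ref{sec:example} treats the operator from the simulation study of Abramovich
{\em et al.} (2017). The Appendix contains the proofs.

\section{Setup and notations}\label{sec:setup}

We observe
\[
y=Af+\sigma\varepsilon,
\]
where $f\in\R^n$ is unknown, $A$ is a known matrix of rank $n$, $\sigma>0$ is known and
$\varepsilon$ is standard Gaussian. The dictionary $\Phi$ has $p\ge2$ columns
$\phi_j\in\R^n$ of unit Euclidean norm, called atoms. Let $\Psi=A(A^TA)^{-1}\Phi$, with
columns $\psi_j$, and put $w_j=\|\psi_j\|$. Define
\[
z=(A^TA)^{-1}A^Ty=f+\sigma\xi,\qquad\text{so that}\qquad
\ip{\xi}{\Phi x}\sim N(0,\|\Psi x\|^2),\quad x\in\R^p .
\]
The empirical risk of $g\in\R^n$ is $\|z-g\|^2$.

For a model $M\subseteq\{1,\dots,p\}$, let $\Phi_M$, $\Psi_M$ and $x_M$ be the
corresponding submatrices and subvector. Let $V_M$ be the span of $\Phi_M$, let $H_M$ be
the orthogonal projection on $V_M$, and put $f_M=H_Mf$. Denote by $\nu_r^2$ and
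$\kappa_r^2$ the minimum and the maximum of $\|\Phi x\|^2/\|x\|^2$ over
$0<\|x\|_0\le r$.

The projection estimator $H_Mz$ has risk $\|f_M-f\|^2+\sigma^2\Tr((A^TA)^{-1}H_M)$, and
the oracle minimizes this over $M$. For $|M|\le r$, the ratio of
$\|\Psi_M\|_F^2=\sum_{j\in M}w_j^2$ to the trace lies between $\nu_r^2$ and $\kappa_r^2$.
For a single atom the two are equal. Theorem~2 of Abramovich {\em et al.} (2017) states
that, for $\delta>0$, their Q-aggregate satisfies
\begin{equation}\label{eq:adp}
\|\hat f-f\|^2\le\min_{|M|\le r/2}\left\{\|f_M-f\|^2
+10(1+\delta)\,\nu_r^{-2}\sigma^2\|\Psi_M\|_F^2\ln p\right\}
\end{equation}
with probability at least $1-\sqrt{2/\pi}\,p^{-\delta}$.

Our lower bounds concern a much weaker requirement. We say that $\hat f$ has
{\em inflation $K$ at sparsity $s$} if
\begin{equation}\label{eq:infl}
P\left(\|\hat f-f\|^2\le K\sigma^2\|\Psi_M\|_F^2\right)\ge0.85
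\quad\text{whenever } 1\le|M|\le s,\ f\in V_M,\ \|f\|\le1 .
\end{equation}
By \eqref{eq:adp}, the Q-aggregate has inflation $O(\nu_{2s}^{-2}\ln p)$ for every $A$.
By Markov's inequality, a bound in expectation with constant $K$ implies
\eqref{eq:infl} with constant $7K$.

Given thresholds $\tau_j>0$, the weighted Lasso is $\hat f_\tau=\Phi\hat x$, where
$\hat x$ minimizes
\[
F(x)=\|z-\Phi x\|^2+2\sum_j\tau_j|x_j| .
\]
Unless stated otherwise, the thresholds are proportional to $w_j$, as in Pensky (2016):
\begin{equation}\label{eq:tau}
\tau_j=\lambda_0\sigma w_j,\qquad \lambda_0=\sqrt{2(1+\delta)\ln p}.
\end{equation}
By the union bound, the event
$\Omega=\{|\ip{\xi}{\phi_j}|\le\lambda_0w_j\text{ for all }j\}$ has probability at least
$1-p^{-\delta}$.

\section{Convex penalization of the empirical risk}\label{sec:convex}

Consider the estimators
\begin{equation}\label{eq:convex}
\hat f=\operatorname*{argmin}_{g\in\R^n}\left\{\|z-g\|^2+\Pen(g)\right\},
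\end{equation}
where $\Pen$ is a proper closed convex function that may depend on $A$, $\Phi$, $s$ and
$\sigma$. Examples are the Lasso with any weights, the group Lasso, the elastic net,
SLOPE and total variation. Each such estimator is {\em nonexpansive}: $\hat f=T(z)$ with
$\|T(z)-T(z')\|\le\|z-z'\|$. So are spectral filters with factors in $[0,1]$, soft
thresholding in a Parseval frame, and fixed averages of all these.

Define
\begin{equation}\label{eq:Ks}
K_s(A,\Phi)=\sup_{M,x,a}\left(\frac{\|\Psi x\|}
{\sum_j|a_j|w_j+\|\Psi_M\|_F\,\|\Phi x-\Phi a\|}\right)^2 ,
\end{equation}
where $|M|\le s$, the vector $x$ is supported on $M$, $\Phi x\ne0$, and $a\in\R^p$ is
{\em arbitrary}. In particular, $K_1$ is large when some atom is close to a combination
of much less noisy atoms. That combination may be very long, so sparse eigenvalues do
not detect it.

\begin{theorem}\label{th:lower}
Fix $A$, $\Phi$ and $s\ge1$.
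\begin{enumerate}
\item For every $0<K<K_s(A,\Phi)$ there is $\sigma_0>0$ such that, for
$\sigma\le\sigma_0$, no nonexpansive estimator has inflation $K$ at sparsity $s$.
\item Let $G$ be a seminorm on $\R^n$ and let $1\le K<K_s(A,\Phi)/81$. For all
sufficiently small $\sigma$, the estimator \eqref{eq:convex} with $\Pen=2\hat\lambda G$
does not have inflation $K$ at sparsity $s$, however $\hat\lambda\ge0$ is chosen as a
function of the data and of the true $f$.
\end{enumerate}
\end{theorem}

If the restriction $\|f\|\le1$ is dropped from \eqref{eq:infl}, both statements hold for
every $\sigma$, by rescaling. The second one covers cross-validation, the discrepancy
principle, and tuning by the true error.

As in Oymak \& Hassibi (2016) and Bellec (2018), the proof looks at signals that are
large compared with the noise. The additional step is to compare signals of two
different orders of magnitude. Accuracy on large multiples of the less noisy atoms
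forces the residual $z-\hat f$ to be almost orthogonal to them at all smaller signals.
This prevents the shrinkage that is needed to remove the noise around the other atoms.

To find the worst case over operators, let
\begin{equation}\label{eq:ds}
d_s=\min\left\{\frac{\|\Phi h\|}{\|h_M\|}:\ |M|\le s,\ h_M\ne0,\
\text{the atoms $\phi_j$ with $h_j\neq0$ are linearly independent}\right\}.
\end{equation}
Equivalently, $d_s$ is the least singular value of $(I-H_{S\setminus M})\Phi_M$,
minimized over linearly independent sets $S$ and $M\subseteq S$ with $1\le|M|\le s$.
Hence $0<d_s\le1$, and $d_1$ is the smallest nonzero distance from an atom to the span
of a set of other atoms. There is no restriction on the size of $S$.

\begin{theorem}\label{th:worst}
For every dictionary and every $s\ge1$:
\begin{enumerate}
\item $\sup_AK_s(A,\Phi)=d_s^{-2}$.
\item For every $A$ and $f$, with probability at least $1-p^{-\delta}$, the Lasso with
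thresholds \eqref{eq:tau} satisfies
\[
\|\hat f_\tau-f\|^2\le\min_{|M|\le s}\left\{\|f_M-f\|^2
+8(1+\delta)\,d_s^{-2}\sigma^2\|\Psi_M\|_F^2\ln p\right\}.
\]
\end{enumerate}
\end{theorem}

Thus, in the worst case over operators and noise levels, the inflation of the best
convex penalty lies between $d_s^{-2}$ and $32\,d_s^{-2}\ln p$ (take $\delta=3$). The
price of convexity is that $d_s$ replaces $\nu_{2s}$ in \eqref{eq:adp}.

For an orthonormal basis, $d_s=1$, so $K_s=1$ for every operator. For $A=I$, the triangle
inequality gives $K_s=1$ for every dictionary. Outside these two cases the price can be
very high, even for signals made of one atom. Define the orthonormal sine basis by
\begin{equation}\label{eq:sines}
\varphi_j(i)=\sqrt{2/(n+1)}\,\sin(i\omega_j),\qquad
\omega_j=\pi j/(n+1),\qquad 1\le i,j\le n .
\end{equation}

\begin{corollary}\label{cor:dict}
Let $p\ge n\ge2$.
\begin{enumerate}
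\item If every $n$ atoms are linearly independent, then
$\sup_AK_1(A,\Phi)\ge(p-n+2)^2/\pi^2$.
\item If $\Phi$ is the union of the standard basis and the sine basis, then
$\sup_AK_1(A,\Phi)\ge4^{(n-4)/3}$, although $1/2\le\nu_r^2\le\kappa_r^2\le3/2$ for
$r\le\sqrt{n/2}$.
\end{enumerate}
\end{corollary}

The lower bounds of this section concern the empirical risk $\|z-g\|^2$, which is the
criterion of Pensky (2016) and Abramovich {\em et al.} (2017). We make no claim about
general convex penalties combined with other measures of fit, such as $\|y-Ag\|^2$.

\section{Early stopping of the Lasso}\label{sec:greedy}

One might suspect that the loss above is shared by all computationally feasible methods.
It is not. For $S\subseteq\{1,\dots,p\}$, let $x^S$ minimize $F$ among the vectors
supported on $S$. Start from $S_0=\emptyset$ and, for $t=0,1,\dots$, repeat:
\begin{enumerate}
\item compute $x^t=x^{S_t}$ and
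$\gamma_t=\max_j\left(|\ip{\phi_j}{z-\Phi x^t}|-\tau_j\right)_+$;
\item if $\gamma_t>0$, obtain $S_{t+1}$ by adding a maximizing index to $S_t$; otherwise
put $S_{t+1}=S_t$.
\end{enumerate}
This is a familiar active-set method (cf.\ Osborne, Presnell \& Turlach, 2000; Perkins,
Lacker \& Theiler, 2003). Mohammad-Taheri \& Brugiapaglia (2023) score new atoms in the
same way but refit by least squares. After at most $p$ steps the method returns the
Lasso, to which Theorem~\ref{th:lower} applies. We stop it after $k$ steps.

\begin{theorem}\label{th:greedy}
Let $\nu_r>0$ and let the positive integers $s,N,k$ satisfy
\begin{equation}\label{eq:steps}
N\ge\nu_r^{-2}\ln(24\kappa_r^2/\nu_r^2),\qquad 25Ns\le k\le r-s .
\end{equation}
Then, for every $A$ and $f$, the estimator $\hat f=\Phi x^k$ with thresholds
\eqref{eq:tau} has the following properties.
\begin{enumerate}
\item With probability at least $1-p^{-\delta}$,
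\[
\|\hat f-f\|^2\le\min_{|M|\le s}\left\{\|f_M-f\|^2
+24(1+\delta)\,\nu_r^{-2}\sigma^2\|\Psi_M\|_F^2\ln p\right\}.
\]
\item In expectation,
\[
E\|\hat f-f\|^2\le\min_{|M|\le s}\left\{\|f_M-f\|^2
+3(1+\lambda_0)^2\nu_r^{-2}\sigma^2\|\Psi_M\|_F^2\right\}
+3\nu_r^{-2}\sigma^2p^{-1-\delta}\|\Psi\|_F^2 .
\]
\end{enumerate}
\end{theorem}

Both inequalities are sharp, in the sense that the leading constant is one. Each step
solves a strictly convex Lasso problem in at most $k$ variables, and $k$ does not depend
on $A$, $\sigma$ or $f$. Compared with \eqref{eq:adp}, the constant $10$ becomes $24$,
and the competing models have size up to $r/(25N+1)$ instead of $r/2$.

The proof uses the progress estimate of Shalev-Shwartz, Srebro \& Zhang (2010) and the
dyadic peeling of Zhang (2011). For smooth criteria, Axiotis \& Sviridenko (2020) find a
sparse vector whose value is arbitrarily close to, or below, that of any $s$-sparse
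competitor. Here the criterion is not smooth, and a sharp oracle inequality requires
beating the competitor by a quadratic margin. This is done in Lemma~\ref{lem:margin}.

\section{A convolution example}\label{sec:example}

The least favorable operators in Theorem~\ref{th:worst} are built from the dictionary and
are very badly conditioned. A polynomial loss also occurs for the mildly ill-posed
operator in the simulations of Abramovich {\em et al.} (2017),
\begin{equation}\label{eq:volterra}
A_{il}=e^{-(i-l)/n}\,I(l\le i),\qquad 1\le i,l\le n .
\end{equation}
Their dictionary joined a smooth basis with Haar functions. We take a simpler one of the
same kind. Let $n+1=BL$ with integers $L\ge B\ge16$. The atoms are the sines
$\phi_j=\varphi_j$, $1\le j\le n$, and one box, $\phi_0(i)=L^{-1/2}I(i\le L)$.

\begin{theorem}\label{th:example}
For this operator and dictionary there are absolute constants $c,C,n_0>0$ such that:
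\begin{enumerate}
\item $1/2\le\nu_r^2\le\kappa_r^2\le3/2$ for $r\le B/8$;
\item $K_1(A,\Phi)\ge c\,(n/B^2)^{1/3}$;
\item for $n\ge n_0$ and every $\sigma$, a weighted Lasso with suitable thresholds has
inflation $C(n/B^2)^{1/3}\ln n$ at sparsity one.
\end{enumerate}
\end{theorem}

For fixed $B$ and small $\sigma$, the best convex penalty therefore loses a factor
$n^{1/3}$ on one-atom signals, up to a logarithm. In contrast, the Q-aggregate has
inflation $O(\ln n)$ for $s\le B/16$. By Theorem~\ref{th:greedy} with $N=9$ and $k=225s$,
so does the stopped Lasso for $s\le B/2000$.

\section*{Appendix}

We begin with five lemmas. Write
$\cQ_\tau=\{q\in\R^n:|\ip{q}{\phi_j}|\le\tau_j\text{ for all }j\}$. In
Lemmas~\ref{lem:face}--\ref{lem:margin}, the positive thresholds $\tau_j$ are arbitrary.

\begin{lemma}\label{lem:noise}
There is $R$, depending only on $A$, with the following property. For any $b\in\R^p$ and
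any $j$, every event of probability at least $0.85$ contains an outcome with
\[
\|\xi\|\le R,\qquad \ip{\xi}{\Phi b}\le-\|\Psi b\|,\qquad |\ip{\xi}{\phi_j}|\le3w_j .
\]
\end{lemma}

\begin{proof}
The second condition has probability more than $0.158$, and the third fails with
probability less than $0.003$. Choose $R$ with $P(\|\xi\|>R)<0.005$. Then all three hold
with probability more than $0.15$.
\end{proof}

The next lemma is a form of the known bound on the error of a convex estimator by the
distance from the noise to a subdifferential (see Oymak \& Hassibi, 2016).

\begin{lemma}\label{lem:face}
If $v\in\R^n$ and $q$ maximizes $\ip{\cdot}{v}$ over $\cQ_\tau$, then
$\|\hat f_\tau-f\|^2\le\|v-f\|^2+\|\sigma\xi-q\|^2$.
\end{lemma}

\begin{proof}
By the optimality conditions, $\hat q=z-\hat f_\tau$ lies in $\cQ_\tau$ and
$\ip{\hat q}{\hat f_\tau}=\sum_j\tau_j|\hat x_j|\ge\ip{q}{\hat f_\tau}$. Also
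$\ip qv\ge\ip{\hat q}{v}$. Hence $\ip{\hat q-q}{\hat f_\tau-v}\ge0$, that is,
\[
2\ip{\hat f_\tau-f}{\hat f_\tau-v}\le2\ip{\sigma\xi-q}{\hat f_\tau-v}
\le\|\sigma\xi-q\|^2+\|\hat f_\tau-v\|^2 .
\]
The left side equals $\|\hat f_\tau-f\|^2+\|\hat f_\tau-v\|^2-\|v-f\|^2$.
\end{proof}

The following error bound is of the type introduced by Hoffman (1952). Its constant does
not depend on $\tau$.

\begin{lemma}\label{lem:hoffman}
For $q_0,q_1\in\cQ_\tau$ and $|M|\le s$, there is $q\in\cQ_\tau$ with
$\Phi_M^Tq=\Phi_M^Tq_1$ and $\|q-q_0\|\le d_s^{-1}\|\Phi_M^T(q_1-q_0)\|$.
\end{lemma}

\begin{proof}
Let $q$ be the projection of $q_0$ on the nonempty polyhedron
$\{q\in\cQ_\tau:\Phi_M^Tq=\Phi_M^Tq_1\}$. Then $q_0-q$ lies in the cone generated by
$\pm\phi_j$, $j\in M$, and by those $\epsilon\phi_j$, $j\notin M$, $\epsilon=\pm1$, for
which $\ip{q}{\epsilon\phi_j}=\tau_j$. By Carath\'eodory's theorem, it is a nonnegative
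combination of linearly independent generators. Thus $q_0-q=\Phi h$, where the atoms in
the support of $h$ are independent, and
$h_j\ip{q}{\phi_j}=\tau_j|h_j|\ge h_j\ip{q_0}{\phi_j}$ for $j\notin M$. Therefore
\[
\|\Phi h\|^2=\sum_jh_j\ip{q_0-q}{\phi_j}\le\|h_M\|\,\|\Phi_M^T(q_0-q_1)\|
\le d_s^{-1}\|\Phi h\|\,\|\Phi_M^T(q_0-q_1)\| . \qedhere
\]
\end{proof}

In the next two lemmas, $\nu=\nu_r>0$, $\kappa=\kappa_r$ and $m_t=F(x^t)$. Note that
$\nu\le1\le\kappa$.

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item[(a)] If $v$ is supported on $S$, then $F(v)\ge F(x^S)+\|\Phi(v-x^S)\|^2$. Equality
holds if $v$ is obtained from $x^S$ by setting some coordinates to zero.
\item[(b)] $m_t-m_{t+1}\ge\gamma_t^2$.
\item[(c)] Let $\|v-x^t\|_0\le r$, let $v$ have at most $l$ nonzero coordinates outside
$S_t$, and put $D=\|\Phi(v-x^t)\|$. Then
$F(v)-m_t\ge D^2-2\gamma_t\sqrt l\,D/\nu\ge-l\gamma_t^2/\nu^2$.
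\end{enumerate}
\end{lemma}

\begin{proof}
Put $c_j=\ip{\phi_j}{z-\Phi x^S}$. For $j\in S$, optimality gives $|c_j|\le\tau_j$ and
$c_jx_j^S=\tau_j|x_j^S|$. Expanding the square, we get for every $v$
\[
F(v)-F(x^S)=\|\Phi(v-x^S)\|^2+2\sum_j(\tau_j|v_j|-c_jv_j).
\]
This proves (a). For (b), take $S=S_t$ and obtain $v$ from $x^t$ by setting the newly
selected coordinate $j$ to $\gamma_t\operatorname{sign}c_j$. For (c), the last sum is at
least $-\gamma_t\sum_{j\notin S_t}|v_j|\ge-\gamma_t\sqrt l\,\|v-x^t\|$, and
$\|v-x^t\|\le D/\nu$.
\end{proof}

\begin{lemma}\label{lem:margin}
Under \eqref{eq:steps}, every $x$ with $\|x\|_0\le s$ satisfies
$F(x^k)+\frac13\|\Phi(x^k-x)\|^2\le F(x)$.
\end{lemma}

\begin{proof}
Let $M$ be the support of $x$ and put $\mu=12\kappa^2/\nu^2$. All vectors below are
supported on $S_k\cup M$, which has at most $r$ elements. Suppose that such a vector $v$
has at most $l$ nonzero coordinates outside $S_t$, where $l\ge1$. By
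Lemma~\ref{lem:step}(b,c), each further step multiplies $(m_t-F(v))_+$ by at most
$1-\nu^2/l$. Since $e^{-N\nu^2}\le(2\mu)^{-1}$,
\begin{equation}\label{eq:decay}
m_{t+lN}-F(v)\le(2\mu)^{-1}(m_t-F(v))_+\qquad\text{if }t+lN\le k .
\end{equation}

{\em Step 1: $m_{5Ns}\le F(x)$.} Suppose not, so that $m_t>F(x)$ for all $t\le5Ns$. Let
$t$ be the largest time with $t\le4N|M\cap S_t|$. It exists, since $t=0$ qualifies, and
$t\le4Ns$. Put $u=x^{S_t\cup M}$. As $F(u)\le F(x)<m_t$, the vector $u$ is not supported
on $S_t$.

Rank the coordinates of $u$ in $M\setminus S_t$ by decreasing modulus. Let $u^{(i)}$ be
$u$ with those of rank at least $i$ set to zero, and let $\Theta(i)=\|u-u^{(i)}\|^2$. By
Lemma~\ref{lem:step}(a),
\[
0\le F(u^{(i)})-F(u)\le\kappa^2\Theta(i),\qquad\text{and so}\qquad
m_t-F(u)\le\kappa^2\Theta(1).
\]
Let $b$ be the first of $1,2,4,\dots$ with $\Theta(2b)\le\Theta(b)/\mu$. Then
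$\Theta(b/2^l)\le\mu^l\Theta(b)$ for $0\le l\le\log_2b$. Since $\Theta(1)>0$, we have
$\Theta(b)>0$, and so $b\le|M\setminus S_t|$.

Apply \eqref{eq:decay} successively for $i=1,2,4,\dots,b$, with $v=u^{(2i)}$ and $2iN$
steps. This ends at a time $t'$ with
\[
t<t'\le t+4bN\le4N(|M\cap S_t|+b)\le4Ns .
\]
Stage $i$ turns an excess $e$ of the current value over $F(u)$ into at most
$\kappa^2\Theta(2i)+e/(2\mu)$. Hence the final excess $e=m_{t'}-F(u)>0$ satisfies
\[
e\le\kappa^2\Big(\Theta(2b)+\sum_{l=0}^{\log_2b}(2\mu)^{-l-1}\Theta(b/2^l)\Big)
\le\frac{2\kappa^2\Theta(b)}{\mu}=\frac{\nu^2\Theta(b)}6 .
\]
By the maximality of $t$, fewer than $b$ indices of $M$ were added between $t$ and $t'$.
Therefore $\|x^{t'}-u\|^2\ge\Theta(b)$, and $\|\Phi(x^{t'}-u)\|^2\ge6e$. The midpoint
$v=(x^{t'}+u)/2$ then satisfies
\[
F(v)\le\tfrac12(m_{t'}+F(u))-\tfrac14\|\Phi(x^{t'}-u)\|^2\le F(u)-e .
\]
Now \eqref{eq:decay} with $l=s$ gives
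$m_{t'+Ns}\le\frac12(F(v)+m_{t'})\le F(u)\le F(x)$, a contradiction.

{\em Step 2.} Put $\Delta_t=F(x)-m_t$, $t_1=5Ns$ and $t_2=25Ns$. By Step 1, $\Delta_t$ is
nonnegative and nondecreasing for $t\ge t_1$. We claim that
\begin{equation}\label{eq:good}
9s\gamma_t^2\le\nu^2\Delta_t\qquad\text{for some }t_1\le t<t_2 .
\end{equation}
Suppose not, and let $\theta=N\nu^2$ and $\Delta=\Delta_{t_1+s}$. By
Lemma~\ref{lem:step}(b), $\Delta>0$ and
\[
\Delta_{t_2}/\Delta\ge\left(1+\nu^2/(9s)\right)^{(20N-1)s}\ge e^{2.05\,\theta}.
\]
Here we used $N\ge4$ and $\ln(1+c)\ge17c/18$ for $0\le c\le1/9$.

On the other hand, by Lemma~\ref{lem:step}(b), some $t\in[t_1,t_1+s)$ has
$\gamma_t^2\le\Delta/s$. Apply Lemma~\ref{lem:step}(c) at this $t$, with $v=x^{t_2}$ and
$l=20Ns$. Since $\nu^{-2}\le e^\theta/24$, we get
\[
\Delta_{t_2}/\Delta\le1+20\theta/\nu^4\le1+\tfrac{20}{576}\,\theta e^{2\theta}
<e^{2\theta}(1+0.05\,\theta)\le e^{2.05\,\theta}.
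\]
This contradiction proves \eqref{eq:good}.

{\em Step 3.} Take $t$ from \eqref{eq:good} and let $D=\|\Phi(x-x^t)\|$. By
Lemma~\ref{lem:step}(c),
\[
\Delta_t\ge D^2-\tfrac23D\sqrt{\Delta_t}\ge D^2-\tfrac13(D^2+\Delta_t),
\]
so $D^2\le2\Delta_t$. By Lemma~\ref{lem:step}(a), $\|\Phi(x^t-x^k)\|^2\le m_t-m_k$. Hence
\[
\|\Phi(x-x^k)\|^2\le\left(\sqrt{2\Delta_t}+\sqrt{m_t-m_k}\right)^2
\le3(\Delta_t+m_t-m_k)=3\Delta_k . \qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{th:lower}}

Suppose that, along a sequence $\sigma\to0$, there are estimators of the stated kind that
satisfy \eqref{eq:infl}. We show that $K_s\le K$ in the first case and $K_s\le81K$ in the
second.

Fix $M,x,a$ as in \eqref{eq:Ks}, scaled so that $v=\Phi x$ has norm one, and put
$W=\|\Psi_M\|_F$. If $w_j>W$, replacing $a_j$ by zero does not increase the denominator in
\eqref{eq:Ks}. So we may assume that $w_j\le W$ whenever $a_j\ne0$. Let
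\[
u=v-\Phi a,\qquad\alpha=\sum_j|a_j|w_j,\qquad\beta=\|\Psi(x-a)\|-\sqrt K\,W\|u\| .
\]
By the triangle inequality, $\|\Psi x\|\le\alpha+\beta+\sqrt K\,W\|u\|$. It therefore
suffices to prove $\beta\le(\sqrt K-1)\alpha$ in the first case. In the second case it
suffices to prove $\beta\le2(\sqrt K+3)\alpha$, because $2\sqrt K+7\le9\sqrt K$.

We use finitely many signals. For each signal $f\in V_{M'}$ and each $\sigma$, we pick an
outcome in the event of \eqref{eq:infl} by Lemma~\ref{lem:noise}, with $b$ specified
below. At this outcome, $q=(z-\hat f)/\sigma$ satisfies
\[
\|q-\xi\|\le\sqrt K\,\|\Psi_{M'}\|_F,\qquad\|\xi\|\le R .
\]
After passing to a subsequence, all these vectors $q$ converge as $\sigma\to0$.

{\em Part 1.} For the signal $\epsilon\phi_j$, $\epsilon=\pm1$, take $M'=\{j\}$ and let
$b$ be $\epsilon$ times the $j$-th coordinate vector. For the signal $\pm\sqrt\sigma\,v$,
take $M'=M$ and $b=\pm(x-a)$. The corresponding limits $q_j^\epsilon$ and $q^\pm$ satisfy
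\[
\ip{q_j^\epsilon}{\epsilon\phi_j}\le(\sqrt K-1)w_j,\qquad\ip{q^\pm}{\pm u}\le-\beta .
\]
Since the estimator is nonexpansive, any two of the chosen outcomes with the same $\sigma$
satisfy $\ip{q-q'}{z-z'}\ge0$.

For the pair of signals $\epsilon\phi_j$ and $\pm\sqrt\sigma\,v$, we have
$z-z'\to\epsilon\phi_j$. Hence
$\ip{q^\pm}{\epsilon\phi_j}\le\ip{q_j^\epsilon}{\epsilon\phi_j}$ for both values of
$\epsilon$, and so $|\ip{q^\pm}{\phi_j}|\le(\sqrt K-1)w_j$ for all $j$.

For the pair $\sqrt\sigma\,v$ and $-\sqrt\sigma\,v$, we have $(z-z')/\sqrt\sigma\to2v$.
Hence
\[
0\le\ip{q^+-q^-}{v}=\ip{q^+-q^-}{\Phi a}+\ip{q^+-q^-}{u}\le2(\sqrt K-1)\alpha-2\beta ,
\]
as required.

{\em Part 2.} The optimality condition says that $\ip{z-\hat f}{g}\le\hat\lambda G(g)$ for
all $g$, with equality at $g=\hat f$. For a fixed signal $f$, we have $\hat f\to f$ along
the chosen outcomes. Eliminating $\hat\lambda$ and passing to the limit, we see that the
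limit $q$ satisfies, for all $g$,
\begin{equation}\label{eq:semi}
\ip qf\ge0,\qquad \ip qg\,G(f)\le\ip qf\,G(g),\qquad \ip qg=0\ \text{ if }G(g)=0 .
\end{equation}
Suppose that $\beta>2(\sqrt K+3)\alpha$. For the signal $\phi_j$ with $a_j\ne0$, take
$M'=\{j\}$ and $b=a-x$. Since $w_j\le W$, the limit satisfies $\ip qu\ge\beta$. Also
$\ip{q}{\phi_j}\le(\sqrt K+3)w_j$. By \eqref{eq:semi},
$\beta G(\phi_j)\le(\sqrt K+3)w_jG(u)$. Multiplying by $|a_j|$ and summing gives
$G(\Phi a)\le G(u)/2$. Hence
\[
G(v)\ge G(u)-G(\Phi a)\ge G(u)/2\ge G(\Phi a).
\]
For the signal $v$, take $M'=M$ and $b=x-a$. Its limit satisfies $\ip qu\le-\beta<0$. By
\eqref{eq:semi}, $G(u)>0$, and so $G(v)>0$. Using \eqref{eq:semi} again,
\[
\ip{q}{\Phi a}\le\ip qv\,G(\Phi a)/G(v)\le\ip qv .
\]
This means that $\ip qu\ge0$, a contradiction. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:worst}}

{\em Part 1.} Choose $M\subseteq S$ for which $(I-H_{S\setminus M})\Phi_M$ has least
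singular value $d_s$. Its singular vectors give a unit vector $x$ supported on $M$ and a
unit vector $u\perp V_{S\setminus M}$ such that
\[
(I-H_{S\setminus M})\Phi x=d_su,\qquad\Phi_M^Tu=d_sx_M .
\]
Take $a$ supported on $S\setminus M$ with $\Phi x-\Phi a=d_su$, and define $A$ by
$A^{-1}=uu^T+\eta(I-uu^T)$, $\eta>0$. As $\eta\to0$, we have
$\Psi=A^{-1}\Phi\to uu^T\Phi$. Thus $\|\Psi x\|\to d_s$, $\|\Psi_M\|_F\to d_s$, and
$w_j\to0$ for $j\in S\setminus M$. The ratio in \eqref{eq:Ks} tends to $1/d_s$, so
$\sup_AK_s\ge d_s^{-2}$.

Conversely, fix any $A,M,x,a$. Apply Lemma~\ref{lem:hoffman} with $\tau_j=w_j$, $q_0=0$
and $q_1=(A^TA)^{-1}\Phi x/\|\Psi x\|$. This is allowed, because
$\ip{q_1}{\phi_j}=\ip{\Psi x}{\psi_j}/\|\Psi x\|$. We obtain $q\in\cQ_\tau$ with
$\|q\|\le\|\Psi_M\|_F/d_s$ and
\[
\|\Psi x\|=\ip{q}{\Phi x}\le\sum_j|a_j|w_j+d_s^{-1}\|\Psi_M\|_F\,\|\Phi x-\Phi a\| .
\]
Since $d_s\le1$, this gives $K_s\le d_s^{-2}$.

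{\em Part 2.} On $\Omega$, the vector $q_0=\sigma\xi$ lies in $\cQ_\tau$. Fix $M$ with
$|M|\le s$. The linear function $\ip{\cdot}{f_M}$ is bounded on the polyhedron $\cQ_\tau$,
so it attains its maximum at some $q_1$. The vector $q$ of Lemma~\ref{lem:hoffman} is also
a maximizer, and $\|q-\sigma\xi\|^2\le4d_s^{-2}\sum_{j\in M}\tau_j^2$. Apply
Lemma~\ref{lem:face} with $v=f_M$. \hfill$\Box$

\subsection*{Proof of Corollary \ref{cor:dict}}

By Theorem~\ref{th:worst}, it suffices to bound $d_1$.

{\em Part 1.} Fix $n-2$ atoms and project the others on the plane orthogonal to them. This
gives $p-n+2$ pairwise independent vectors of norm at most one. Two of the lines that they
span form an angle of at most $\pi/(p-n+2)$. Hence $d_1\le\pi/(p-n+2)$.

{\em Part 2.} The off-diagonal block of the Gram matrix of $r$ atoms has at most $r^2/4$
entries, each of modulus at most $\sqrt{2/n}$. Its norm is at most $r/\sqrt{2n}\le1/2$,
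which gives the eigenvalue bounds.

Let $m=\lfloor(n+1)/3\rfloor$. The identity
$\sum_{i\le m}u_i\sin(i\omega)=\sin\omega\cdot Q(\cos\omega)$ is a bijection between
vectors $u$ supported on $\{1,\dots,m\}$ and polynomials $Q$ of degree less than $m$. Hence
the last $n-m$ standard vectors and $\varphi_1,\dots,\varphi_{m-1}$ span a hyperplane, whose
normal $u$ corresponds to $Q(t)=\prod_{j<m}(t-\cos\omega_j)$. Since
$1/2\le\cos\omega_j<1$ for $j\le m$, we have
\[
0<|Q(\cos\omega_m)|\le2^{1-m},\qquad|Q(-\cos\omega_m)|\ge1 .
\]
Therefore $0<|\ip{u}{\varphi_m}|\le2^{1-m}|\ip{u}{\varphi_{n+1-m}}|\le2^{1-m}\|u\|$. Thus
$d_1\le2^{1-m}$, and $m-1\ge(n-4)/3$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:greedy}}

Fix $M$ with $|M|\le s$, and write $f_M=\Phi x$ with $x$ supported on $M$. Put $h=x^k-x$
and $\zeta_j=\sigma\ip{\xi}{\phi_j}$. Let $b_j=|\zeta_j|+\tau_j$ for $j\in M$ and
$b_j=(|\zeta_j|-\tau_j)_+$ otherwise. Since $\|h\|_0\le r$, Lemma~\ref{lem:margin} gives
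\begin{align*}
\|\hat f-f\|^2-\|f_M-f\|^2
&\le2\sum_j\zeta_jh_j+2\sum_j\tau_j(|x_j|-|x_j^k|)-\tfrac13\|\Phi h\|^2\\
&\le2\sum_jb_j|h_j|-\tfrac13\nu_r^2\|h\|^2\ \le\ 3\nu_r^{-2}\sum_jb_j^2 .
\end{align*}
On $\Omega$, we have $\sum_jb_j^2\le4\lambda_0^2\sigma^2\|\Psi_M\|_F^2$, which proves the
first statement. The second follows on taking expectations, because for $Z\sim N(0,1)$
\[
E(|Z|+\lambda_0)^2\le(1+\lambda_0)^2,\qquad
E(|Z|-\lambda_0)_+^2=\sqrt{\tfrac2\pi}\int_0^\infty t^2e^{-(\lambda_0+t)^2/2}\,dt
\le e^{-\lambda_0^2/2}=p^{-1-\delta}.
\]
\hfill$\Box$

\subsection*{Proof of Theorem \ref{th:example}}

The constants in $\lesssim$ and $\asymp$ are absolute. Put $\rho=e^{-1/n}$. For the
operator \eqref{eq:volterra}, we have $\psi_j(i)=\phi_j(i)-\rho\,\phi_j(i+1)$, where
$\phi_j(n+1)=0$. Hence $1/L\le w_0^2\le2/L$.

For $j\ge1$, let $D_j^2=\sum_{i=1}^n(\phi_j(i)-\phi_j(i+1))^2$. By \eqref{eq:sines}, the
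ratio $D_j^2/(4\sin^2(\omega_j/2))$ lies between $1-2/(n+1)$ and $1$. The triangle
inequality gives $w_j\le D_j+1/n$. Summing the identity
$(c-\rho c')^2=\rho(c-c')^2+(1-\rho)(c^2-\rho c'^2)$ gives $w_j^2\ge\rho D_j^2$. Thus
\[
w_0\asymp L^{-1/2},\qquad w_j\asymp j/n\quad(1\le j\le n).
\]
The sine coefficients of the box are
\begin{equation}\label{eq:coef}
c_j=\ip{\phi_0}{\phi_j}=\sqrt{\frac2{(n+1)L}}\;
\frac{\sin(L\omega_j/2)\sin((L+1)\omega_j/2)}{\sin(\omega_j/2)} .
\end{equation}
They satisfy $|c_j|\le\sqrt{2/B}$ by \eqref{eq:sines}, and $|c_j|\le\sqrt{2B}/j$ by
\eqref{eq:coef}.

{\em Part 1.} The eigenvalues of the Gram matrix of $r$ atoms differ from one by at most
$\sqrt r\max_j|c_j|\le\sqrt{2r/B}\le1/2$.

{\em Part 2.} Put $\Lambda=(L/B)^{1/6}\ge1$ and $J=2B\lceil\Lambda^2\rceil$. Then
$\Lambda^2\asymp(n/B^2)^{1/3}$, and $2J\le8B\Lambda^2\le(n+1)/2$ because $B\ge16$. In
\eqref{eq:Ks}, take $M=\{0\}$ and $\Phi x=\phi_0$. Let $a_j=c_j$ for $1\le j\le J$ and
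$a_j=0$ otherwise, and put $u=\phi_0-\Phi a$. Then
\[
\sum_j|a_j|w_j\lesssim\frac{J\sqrt B}{n}\asymp\frac{w_0}{\Lambda},\qquad
\|u\|^2=\sum_{j>J}c_j^2\le\frac{2B}J\le\frac1{\Lambda^2}.
\]
Hence $K_1\gtrsim\Lambda^2$.

{\em Part 3.} At least $J/4$ indices $j\in(J,2J]$ have a residue modulo $2B$ in $[B/2,B]$.
For them, $L\omega_j/2$ lies in $[\pi/4,\pi/2]$ modulo $\pi$, and $\omega_j/2\le\pi/4$.
Both sines in the numerator of \eqref{eq:coef} then have modulus at least $1/\sqrt2$, so
$|c_j|\gtrsim\sqrt B/J$. It follows that $\|u\|\asymp1/\Lambda$.

Let $g=w_0u/\|u\|^2$. It is orthogonal to $\phi_1,\dots,\phi_J$, and for $j>J$
\[
|\ip{g}{\phi_j}|\lesssim w_0\Lambda^2\sqrt B/J\asymp(BL)^{-1/2}\asymp\Lambda J/n .
\]
So, for an absolute constant $C_1$,
\[
\ip{g}{\phi_0}=w_0,\qquad\|g\|\le C_1\Lambda w_0,\qquad
|\ip{g}{\phi_j}|\le C_1\Lambda w_j\quad(j\ge1).
\]
Take $\delta=3$ and the thresholds $\tau_0=2\lambda_0\sigma w_0$ and
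$\tau_j=(1+3C_1)\Lambda\lambda_0\sigma w_j$ for $j\ge1$. Let $f$ be a nonnegative multiple
of $\epsilon\phi_j$, $\epsilon=\pm1$. On $\Omega$ we construct $q\in\cQ_\tau$ with
$\ip{q}{\epsilon\phi_j}=\tau_j$. Such a $q$ maximizes $\ip{\cdot}{f}$ over $\cQ_\tau$.

If $j=0$, take $q=\sigma\xi+tg$. The equality holds for some $|t|\le3\lambda_0\sigma$, and
the other constraints hold by the choice of the thresholds.

If $j\ge1$, take $q=\sigma\xi+t\phi_j$. The equality holds for some $|t|\le2\tau_j$, and
only the constraint for $\phi_0$ needs checking. We have
\[
|tc_j|\lesssim\Lambda\lambda_0\sigma\sqrt B/n\lesssim n^{-1/3}\lambda_0\sigma w_0 ,
\]
so it holds for $n\ge n_0$.

In both cases $\|q-\sigma\xi\|\lesssim\Lambda\lambda_0\sigma w_j$. Lemma~\ref{lem:face} with
$v=f$ gives $\|\hat f_\tau-f\|^2\lesssim\Lambda^2\sigma^2w_j^2\ln n$ on $\Omega$, and
$P(\Omega)\ge0.85$. \hfill$\Box$

\end{document}
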